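# Augmented Shuffle Protocols with Colluding Servers: The Lovász Number and the Price of Information-Theoretic Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-noise-free protocols in the augmented shuffle model of DP (Differential Privacy) tolerate collusion between the data collector and users at no cost in accuracy. However, the shuffler knows all of the noise and can remove it from a published estimate. We study how far robustness can be extended when the estimate is public and only one set of servers, from a given family, is known to be honest. We assume semi-honest parties, private channels, ideal encryption, and exact real arithmetic.

The answer is governed by the Lovász number $\vartheta$ of the family's intersection graph. Under concentrated DP, with many users and small privacy parameters, the optimal squared error is asymptotically $\vartheta$ times the central one. The lower bound allows arbitrary interaction. The upper bound is a local-noise-free protocol whose dummy counts are correlated in an offline phase, which we do not make efficient. It can beat independent noise by a factor polynomial in the number of servers. Under $(\varepsilon,\delta)$-DP with $\varepsilon\le1$ and $\delta\le(\varepsilon/50)^2$, the worst factor among families with Lovász number at most $\theta$ is $\Theta(\theta\min\{\theta,\log(1/\delta)\})$ for large $\theta$ and many users.

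## 1. Introduction

DP (Differential Privacy) is most accurate when a trusted server adds the noise. Distributed protocols try to keep this accuracy with less trust. Murakami, Sei, and Eriguchi [1] do so with *local-noise-free protocols*: users encrypt their unperturbed items, a shuffler samples them and mixes in dummies, and a data collector counts. These protocols resist data poisoning and collusion between the collector and users. The most accurate one, SAGeo-Shuffle, estimates $d$ counts with total squared error about $8d/\varepsilon^2$. It gains a factor of order $\log(1/\delta)$ over the Gaussian-like SBin-Shuffle.

These guarantees rest on the shuffler, which can subtract its own dummies once the estimate is published. The usual remedy is to let several servers add independent noise, so that every admissible coalition misses enough of it. The resulting loss is the value of a fractional covering program. Known lower bounds instead count disjoint honest sets [6]. These two quantities can be far apart.

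We show that the right quantity under concentrated DP is a third one, the Lovász number [14]. Our key insight is that both directions lead to the same geometry. In any protocol, the parts of the error hidden by two disjoint honest sets are orthogonal. Conversely, given vectors with these orthogonality relations, the servers can sample nearly Gaussian noise whose *inverse* covariance is close to their Gram matrix. They can do so because each nonzero entry involves two honest sets that share a server.

**Our Contributions.** All results are in the model of Section 3.2, which has semi-honest parties and ideal encryption.

- We prove that every $\rho$-zCDP (zero-Concentrated DP) protocol has squared error at least $(1-o(1))\vartheta(d-1)/\rho$, as $\rho\to0$ with sufficiently many users (Theorem 3).
- We give a local-noise-free protocol, Cor-Shuffle, that matches this bound with an arbitrarily small failure probability $\delta$. It keeps the poisoning guarantee of [1] (Theorem 1). For some families on $k$ servers, its factor is about 3 or less, whereas independent noise needs $k^{\Omega(1)}$.
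- We give a pure $\varepsilon$-DP protocol based on secret sharing, with error $O(\vartheta^2d/\varepsilon^2)$ for $\varepsilon\le1$ (Theorem 2). We construct families for which the better of our two bounds is optimal up to a constant, for small $\delta$ and many users (Theorem 4). Thus, the $\log(1/\delta)$ gain of geometric noise does not extend to all families.

## 2. Related Work

**Augmented Shuffle DP.** The protocols of [1] have been extended to large domains [2] and to trusted processors [3]. These works do not determine the cost of general collusion among servers.

**Distributed Noise.** Splitting noise among parties goes back to Dwork et al. [4]; see [5] for Laplace-type shares. The closest work is by Ghazi et al. [6], where each user trusts her neighbors in a graph. They give an upper bound by fractional domination and a lower bound by packing, with a gap between the two. When the honest sets pairwise intersect, MPC (Multi-Party Computation) can emulate a trusted server [7]. We compare these approaches with ours in Section 5.3.

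**Lower Bounds.** Conditional independence given a transcript is a standard tool [8, 9, 10, 11], and it already yields the factor 2 for two servers. What is new here is its combination over all pairs of honest sets, and a protocol that attains the resulting bound. Oblivious transfer removes the loss altogether through generic MPC, and it is known to be necessary for some two-party tasks [12, 13]. Our lower bounds do not cover protocols that use such computational tools.

**Graph Parameters.** Gaps between vector colorings and ordinary colorings are classical [15]. Our examples use Frankl–Rödl graphs [16]. Comparing these graphs with the noisy hypercube is an idea of Benabbas, Hatami, and Magen; see [17].

## 3. Preliminaries

### 3.1 Notations

There are $n$ users, $k$ servers, and $d\ge2$ items. A database $D\in[d]^n$ has histogram $h(D)\in\mathbb Z^d$. A protocol publishes an estimate $\hat h$, and its error is
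$$\mathrm{Err}=\max_D\ \mathbb E\|\hat h-h(D)\|_2^2 .$$
This is $n^2$ times the $l_2$ loss in [1]. Logarithms are natural, and $\log(1/0)=\infty$.

### 3.2 Servers and Collusion

Parties have independent coins and compute exactly with real numbers. They use private channels and broadcast for any almost surely finite number of synchronous rounds.

Encryption is *ideal*. Encrypting a message produces a fresh random label, from which only the addressee can recover the message. A label can be copied, forwarded, or placed inside another message, but it supports no other operation.

A *trust structure* is a nonempty family $\mathcal H$ of nonempty subsets of $[k]$, and $m=|\mathcal H|$. For each $H\in\mathcal H$, the servers outside $H$ may form a coalition with any set of users. The coalition follows the protocol. Its *view* consists of its inputs, its coins, the messages it receives, all broadcasts (including $\hat h$), and everything it can decrypt from these.

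**Definition 1 (Lovász number [14]).** $\vartheta=\vartheta(\mathcal H)$ is the minimum of $\|c\|^2$ over vectors $c$ and unit vectors $(u_H)_{H\in\mathcal H}$ in a real inner product space such that
$$\langle c,u_H\rangle\ge1\ \text{ for all }H,\qquad \langle u_H,u_{H'}\rangle=0\ \text{ whenever }H\cap H'=\emptyset .$$

This is the Lovász number of the graph that joins intersecting sets. It is the value of a semidefinite program.

### 3.3 DP (Differential Privacy)

Let $P,P'$ be the laws of a coalition's view on two databases that differ in one user outside the coalition.

**Definition 2.** A protocol provides $(\varepsilon,\delta)$-DP if every such pair satisfies $P(S)\le e^\varepsilon P'(S)+\delta$ for all events $S$. It provides $(\rho,\delta)$-zCDP if every such $P,P'$ are within total variation distance $\delta$ of laws $\tilde P,\tilde P'$, respectively, whose Rényi divergence satisfies $D_\alpha(\tilde P\|\tilde P')\le\rho\alpha$ for all $\alpha>1$.

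The second notion is zCDP [18] with a failure probability. Both notions imply that $P,P'$ are within distance $\delta$ of laws with $\chi^2(\tilde P\|\tilde P')\le\tau$, where
$$\tau=e^{\varepsilon}+e^{-\varepsilon}-2\quad\text{or}\quad\tau=e^{2\rho}-1,\tag{1}$$
respectively. For zCDP, take $\alpha=2$. For DP, one can choose $\tilde P,\tilde P'$ with likelihood ratio in $[e^{-\varepsilon},e^\varepsilon]$ [19].

### 3.4 Data Poisoning

As in [1], an attacker adds $n'$ fake users, each submitting one arbitrary message, to promote a nonempty set $\mathcal T$ of items. Let $G_{\mathrm{MGA}}$ be the largest possible expected increase in the estimated relative frequency of $\mathcal T$. Let $\lambda=n'/(n+n')$, and let $f_T$ be the true relative frequency of $\mathcal T$.

## 4. Proposed Protocols

The proofs of all statements are in the appendices.

### 4.1 Motivation and Overview

**Motivation.** In [1], the shuffler samples each user with probability $\beta$ and chooses all dummy counts. From the published estimate, it can compute the exact histogram of the sampled users. It therefore distinguishes two neighboring databases whenever the victim is sampled, which rules out $(\varepsilon,\delta)$-DP for $\delta<\beta$. This does not contradict the privacy theorem of [1], which concerns the collector's view. In our terms, that theorem treats $\mathcal H=\{\{\text{shuffler}\}\}$.

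**Overview.** We give each honest set $H$ a secret $z_H$ known only to its members, and we add $\sum_H z_H$ to the count. Privacy depends on the spread of $z_H$ *given all the other secrets*. Accuracy depends on the variance of the sum. Suitable correlations reduce the latter without reducing the former.

**Toy Example.** Place five servers on a cycle, and assume that some two adjacent servers are honest. Each edge of the cycle holds a secret. Consider the density proportional to
$$\exp\Big(-\tfrac12\sum_i z_i^2-\omega\sum_i z_iz_{i+1}\Big),\qquad 0\le\omega<\tfrac{\sqrt5-1}{2}.$$
Each secret has conditional variance 1, and each product $z_iz_{i+1}$ is known to one server. The sum has variance $5/(1+2\omega)$, which approaches $\sqrt5$. Independent noise from the five servers would need total variance $5/2$.

### 4.2 Framework for Correlated Noise

We sample such densities by rejection. The factors $e^{-\omega xy}$ are unbounded, so we replace $xy$ with
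$$F(x,y)=xy\,(1+x^2+y^2)^{-\kappa}$$
for a small $\kappa\in(0,1)$.

Take optimal vectors in Definition 1, with Gram matrix $G$, and put $b_H=\langle c,u_H\rangle$. Let $Q=(1-\eta)G+\eta I$ for a small $\eta\in(0,1)$. Let $\deg H$ be the number of other sets that meet $H$, and fix a *leader* in each $H$.

**Algorithm 1 (offline sampler).**

1. The leader of $H$ draws $\xi_H$ with density proportional to $\exp(-(\frac12-\frac{\deg H}{4m})x^2)$. It sends $\xi_H$ to the members of $H$.
2. For each unordered pair of distinct intersecting sets, one server in $H\cap H'$ computes
$$\psi_{HH'}=\exp\Big(-Q_{HH'}F(\xi_H,\xi_{H'})-\frac{\xi_H^2+\xi_{H'}^2}{4m}\Big).$$
It broadcasts "accept" with probability $\psi_{HH'}/\sup\psi_{HH'}$ and "reject" otherwise.
3. If any server rejects, all servers restart. Otherwise, the members of $H$ set $z_H=\sqrt{1+3\kappa m}\;b_H\xi_H$.

**Lemma 1.** *For every $\mathcal H$ and $\gamma>0$, there are $\eta,\kappa$ for which Algorithm 1 has the following properties.*

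1. *Fix $H$. Given the view of the servers outside $H$ and all $z_{H'}$ with $H'\ne H$, the secret $z_H$ has a positive density $p$ such that $\log p(x)+x^2/2$ is convex.*
2. *The vector $(z_H)_H$ has sub-Gaussian tails, its law is invariant under negation, and $\mathbb E(\sum_H z_H)^2\le(1+\gamma)\vartheta$.*
3. *The expected number of attempts is finite and depends only on $\mathcal H$ and $\gamma$.*

The constant in item 3 can be enormous, and we make no claim of practicality.

### 4.3 Cor-Shuffle (Correlated Dummies and Shuffle)

**Protocol.** Let $\sigma=\rho^{-1/2}$, and let $\nu$ be a positive integer.

1. Run Algorithm 1 once per item to obtain $z_H\in\mathbb R^d$. Let $\bar z_H$ be $\sigma z_H$ with each coordinate clipped to $[-\nu,\nu]$.
2. Each user submits her item. The leader of $H$ submits $\nu+\lfloor\bar z_{H,j}\rfloor$ dummies of each item $j$, and enough copies of $\bot$ to make $2\nu d$ dummies in total. It broadcasts the fractional parts of $\bar z_H$.
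3. Every submission is encrypted in $k$ layers, as in a mix network [20]. Each server in turn removes one layer and permutes the messages uniformly. The last server broadcasts the counts of the valid items.
4. Subtract $m\nu$ from each count and add the fractional parts, obtaining $y=h(D)+\sum_H\bar z_H$. Output the orthogonal projection $\hat h$ of $y$ onto $\{x:\sum_jx_j=n\}$.

**Theorem 1.** *For every $\mathcal H$ and $\gamma>0$, there is a constant $C$ such that the following holds for all $n$, $d$, $\rho>0$, and $\delta\in(0,1)$. With $\nu=\lceil C\sqrt{\log(2d/\delta)/\rho}\,\rceil$, Cor-Shuffle provides $(\rho,\delta)$-zCDP and is unbiased. It satisfies*
$$\mathrm{Err}\le(1+\gamma)\,\vartheta\,\frac{d-1}{\rho},\qquad G_{\mathrm{MGA}}=\lambda(1-f_T).$$

Recall that $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta')},\delta')$-DP [18]. For $\varepsilon\le1$, apply Theorem 1 with $\rho=\varepsilon^2/(16\log(2/\delta))$ and failure probability $\delta/8$. This gives $(\varepsilon,\delta)$-DP with
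$$\mathrm{Err}=O\big(\vartheta\,d\log(2/\delta)/\varepsilon^2\big).\tag{2}$$

### 4.4 Cor-Mod (Correlated Noise and Modular Sums)

Nearly Gaussian noise gives pure DP when it is wrapped around a circle. Our second protocol releases wrapped counts at many scales and decodes them as in phase estimation [21]. It uses secret sharing, and we claim no poisoning guarantee for it.

**Protocol.** A *release* of item $j$ at modulus $q$ uses a fresh run of Algorithm 1 with $\gamma=1$, and the scale $\sigma=q/(64\sqrt\vartheta)$. Each user splits her indicator of item $j$ into $k$ uniform additive shares in $\mathbb R/q\mathbb Z$, one per server. The leader of each $H$ does the same with $\sigma z_H$. The servers broadcast the sums of their shares, which reveals
$$h_j(D)+\sigma\sum_Hz_H \pmod q .$$

Let $q_l=2^l\cdot24576\,\vartheta/\varepsilon$, and let $l^*\ge0$ be the first index with $q_{l^*}\ge4n$. For each item, start from $y_{l^*+1}=0$ and do the following for $l=l^*,\dots,0$:

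1. Make $2l+1$ releases at modulus $q_l$.
2. Lift each release to a real number within $q_l/2$ of $y_{l+1}$.
3. Let $y_l$ be the median of the lifts.

The estimate for the item is $y_0$.

**Theorem 2.** *For every $\mathcal H$ and $0<\varepsilon\le1$, Cor-Mod provides $(\varepsilon,0)$-DP and has $\mathrm{Err}=O(\vartheta^2d/\varepsilon^2)$, with an absolute constant.*

## 5. Lower Bounds

### 5.1 Every Trust Structure

**Theorem 3.** *Consider a protocol in the model of Section 3.2 that provides $(\varepsilon,\delta)$-DP or $(\rho,\delta)$-zCDP, and let $\tau>0$ be given by (1). Let $\gamma\in(0,1)$ and $L=\lceil128(1+1/\tau)/\gamma^2\rceil$. If $n\ge kdL$ and $\sqrt\delta\le\gamma/(8dL(2+\sqrt\tau))$, then*
$$\mathrm{Err}\ge(1-\gamma)\,\vartheta\,\frac{2(d-1)}{\tau}.$$

The protocol may be interactive and biased, and its users may add noise or send many messages. Theorems 1 and 3 together give our main result.

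**Corollary 1.** *Let $\mathrm{OPT}$ be the infimum of $\mathrm{Err}$ over $(\rho,\delta)$-zCDP protocols. If $\delta>0$ and the conditions of Theorem 3 hold, then*
$$(1-\gamma)\frac{2\rho}{e^{2\rho}-1}\ \le\ \frac{\mathrm{OPT}}{\vartheta\,(d-1)/\rho}\ \le\ 1+\gamma .$$

A single trusted server has $\vartheta=1$. Hence the ratio of $\mathrm{OPT}$ to the central optimum tends to $\vartheta$ as $\rho,\gamma\to0$ under these conditions.

### 5.2 A Structure Where Geometric Noise Loses Its Advantage

Under $(\varepsilon,\delta)$-DP, our protocols exceed the bound of Theorem 3 by a factor of order $\min\{\vartheta,\log(1/\delta)\}$. For some structures this factor is necessary.

Let $\theta\ge2$ be an integer, and let $r$ be a multiple of $4\theta$. Let $\Gamma_{\theta,r}$ be the graph on the even-weight vectors of $\{0,1\}^r$ that joins vectors at Hamming distance $r'=(\theta+1)r/(2\theta)$. Note that $r'$ is even.

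Create one server for each vertex and one for each non-adjacent pair of vertices. Let $H_x$ be the set of servers that involve $x$, and let $\mathcal H_{\theta,r}=\{H_x\}_x$. Then $k\le4^r$, and $H_x\cap H_y=\emptyset$ exactly when $x$ and $y$ are adjacent. The vectors
$$u_{H_x}=\frac{\big(1,\ \sqrt{\theta/r}\,((-1)^{x_i})_{i\le r}\big)}{\sqrt{\theta+1}},\qquad c=(\sqrt{\theta+1},\,0)$$
show that $\vartheta(\mathcal H_{\theta,r})\le\theta+1$.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that, for every integer $\theta\ge40$, some $\mathcal H_{\theta,r}$ has the following property. If $0<\varepsilon\le1$, $0\le\delta\le(\varepsilon/50)^2$, and $n\ge kd\lceil\theta/\varepsilon\rceil$, then every $(\varepsilon,\delta)$-DP protocol in the model of Section 3.2 satisfies*
$$\mathrm{Err}\ge c_0\,\theta\,\min\{\theta,\log(1/\delta)\}\,\frac{d}{\varepsilon^2}.$$

This matches the smaller of (2) and Theorem 2. In particular, the exponent 2 in Theorem 2 cannot be lowered.

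### 5.3 Comparison with Existing Approaches

Suppose that the noise is a sum of independent terms, each hidden only under a pairwise intersecting subfamily of $\mathcal H$. This includes noise added by single servers and noise sampled by MPC as in [7]. The hidden terms must have unit total variance for each $H$. The least total variance is then the fractional chromatic number of the graph that joins disjoint sets. The packing lower bound is the clique number of that graph.

**Table 1.** Factors relative to the central model.

| Trust structure | Packing bound | $\vartheta$ | Independent noise |
|---|---|---|---|
| The shuffler is honest [1] | 1 | 1 | 1 |
| The shuffler or the collector is honest | 2 | 2 | 2 |
| At most $t$ corrupted, $k/2\le t<k$ | $\lfloor\frac{k}{k-t}\rfloor$ | $\frac{k}{k-t}$ | $\frac{k}{k-t}$ |
| Five-cycle (Section 4.1) | 2 | $\sqrt5$ | $5/2$ |
| $\mathcal H_{2,r}$ | $\le3$ | $\le3$ | $k^{\Omega(1)}$ |

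The values of $\vartheta$ in the third and fourth rows follow from [14]. For the third, the Kneser graph on $(k-t)$-sets has Lovász number $\binom{k-1}{k-t-1}$. The Lovász numbers of a vertex-transitive graph and its complement multiply to the number of vertices.

The last row uses the Frankl–Rödl theorem [16]. For some constant $c_1>0$ and all multiples $r$ of 8, a subset of $\{0,1\}^r$ with no two points at distance $3r/4$ has size at most $(2-c_1)^r$. The fractional chromatic number is therefore at least $2^{r-1}/(2-c_1)^r=k^{\Omega(1)}$.

Thus, plain noise splitting is asymptotically optimal under zCDP for every threshold $t\ge k/2$, including non-integer ratios $k/(k-t)$. For general structures it is far from optimal.

## 6. Conclusions

With ideal encryption and semi-honest parties, local-noise-free protocols extend to every pattern of server collusion. Under concentrated DP, the asymptotic cost is exactly the Lovász number. Under pure DP with $\varepsilon\le1$, the cost for general protocols is at most of the order of its square, and it can be that large. It remains open whether the correlated noise can be sampled in time polynomial in $m$, and whether it can be sampled against malicious servers.

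## Appendix A. Proofs of Statements in Section 4

### A.1 Proof of Lemma 1

Since $F(x,y)=o(x^2+y^2)$ at infinity, each $\psi_{HH'}$ is positive and bounded. An attempt therefore succeeds with a fixed positive probability, which proves item 3.

Recall that $Q_{HH'}=0$ for disjoint sets. The accepted vector $\xi$ has density proportional to $e^{-U}$, where
$$U(\xi)=\tfrac12\|\xi\|^2+\sum_{\{H,H'\}}Q_{HH'}F(\xi_H,\xi_{H'})$$
and the sum is over unordered pairs of distinct sets.

**Item 1.** Rejected attempts are independent of the accepted one. A server outside $H$ never receives $\xi_H$ and runs no test that involves it. Under the stated conditioning, $\xi_H$ thus has density proportional to $e^{-U}$ with the other coordinates fixed. Writing $B=1+x^2+y^2$, we have
$$\frac{\partial^2F}{\partial x^2}=\kappa\,xy\,B^{-\kappa-1}\Big(-6+\frac{4(\kappa+1)x^2}{B}\Big).$$
This is at most $3\kappa$ in absolute value. As $|Q_{HH'}|\le1$, we get $\partial^2U/\partial\xi_H^2\le1+3\kappa m$. Item 1 follows by rescaling, because $b_H\ge1$.

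**Item 2.** The function $U$ is even, which gives the symmetry. Put $A=1+\|\xi\|^2$. For any two coordinates $x,y$ of $\xi$,
$$0\le B^{-\kappa}-A^{-\kappa}\le\kappa\log(A/B)\le\kappa\|\xi\|^2/B .$$
Hence $|F(x,y)-A^{-\kappa}xy|\le\kappa\|\xi\|^2/2$. The matrix $Q$ has unit diagonal and satisfies $Q\succeq\eta I$. For $\kappa\le\eta/m^2$, it follows that
$$U(\xi)\ge\frac{1-A^{-\kappa}}2\|\xi\|^2+\frac{A^{-\kappa}}2\,\xi^\top Q\xi-\frac{\kappa m^2}4\|\xi\|^2\ge\frac\eta4\|\xi\|^2 .$$
This gives sub-Gaussian tails.

As $\kappa\to0$, $U$ tends pointwise to $\xi^\top Q\xi/2$. By dominated convergence, $\mathbb E(\sum_Hz_H)^2\to b^\top Q^{-1}b$. For every $v\in\mathbb R^{\mathcal H}$,
$$(b^\top v)^2=\Big\langle c,\sum_Hv_Hu_H\Big\rangle^2\le\vartheta\,v^\top Gv\le\frac{\vartheta}{1-\eta}\,v^\top Qv .$$
Taking $v=Q^{-1}b$ yields $b^\top Q^{-1}b\le\vartheta/(1-\eta)$. Now choose $\eta$ small and then $\kappa$ small. ∎

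### A.2 Proof of Theorem 1

**Privacy.** Fix $H$, a coalition, and two neighboring databases. Let the *side information* consist of the coalition's offline view, all $z_{H'}$ with $H'\ne H$, and the common entries of the two databases. Its law is the same for both databases.

Fix a server in $H$, and consider the submissions made outside the coalition. Their number is fixed. Before they reach this server, the coalition sees only random labels for them. Afterwards, they carry fresh labels and appear in uniformly random order. The online view can therefore be simulated from the multiset of their plaintexts and the broadcast fractional parts. These are determined by the side information and $h(D)+\bar z_H$.

By the sub-Gaussian tails, $\bar z_H=\sigma z_H$ except with probability at most $\delta$, provided that $C$ is large. It remains to show that $h(D)+\sigma z_H$ satisfies $\rho$-zCDP given the side information.

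The coordinates of $\sigma z_H$ are conditionally independent. Each has a density $p$ such that $\log p(x)+x^2/(2\sigma^2)$ is convex. Applying convexity at $x-1=\frac1\alpha(x-\alpha)+(1-\frac1\alpha)x$ gives
$$p(x-1)^\alpha\,p(x)^{1-\alpha}\le p(x-\alpha)\,e^{\alpha(\alpha-1)/(2\sigma^2)} .$$
By integration, a unit shift has Rényi divergence at most $\alpha/(2\sigma^2)$. The opposite shift is treated in the same way. Two coordinates shift, so the total is at most $\alpha/\sigma^2=\rho\alpha$.

**Utility.** The coordinates of $\sum_H\bar z_H$ are independent, identically distributed, and symmetric. Thus $\hat h$ is unbiased, and $\mathrm{Err}=(d-1)\,\mathbb E(\sum_H\bar z_{H,1})^2$. Apply Lemma 1 with $\gamma/2$. Since $\nu/\sigma\ge C$, dominated convergence bounds the last expectation by $(1+\gamma)\vartheta\sigma^2$ for large $C$.

**Poisoning.** With fake users, the projection uses the total $n+n'$. A fake message raises $\mathbb E\sum_{j\in\mathcal T}\hat h_j$ by 1 if it is a target item, by 0 if it is another item, and by $|\mathcal T|/d\le1$ if it is invalid. Hence $G_{\mathrm{MGA}}=(nf_T+n')/(n+n')-f_T=\lambda(1-f_T)$. ∎

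### A.3 Proof of Theorem 2

**Privacy.** At least one server is honest. The coalition's view of a release can therefore be simulated from the side information and $(h_j(D)+\sigma z_H)\bmod q$.

Let $p$ be the conditional density of $\sigma z_H$, and let $\bar p(x)=\sum_{i\in\mathbb Z}p(x+iq)$. Each function $p(x+iq)e^{x^2/(2\sigma^2)}$ is log-convex, and so is their sum. The sum is finite almost everywhere, and hence everywhere.

Since $q\ge1$, we can apply convexity at $x\pm1=(1-\frac1q)x+\frac1q(x\pm q)$. By periodicity,
$$\log\bar p(x\pm1)-\log\bar p(x)\le\frac{q}{2\sigma^2}=\frac{2048\,\vartheta}{q}.$$
Two items change, and the releases are conditionally independent. The total privacy loss is at most
$$2\sum_{l\ge0}(2l+1)\frac{2048\,\vartheta}{2^lq_0}=\frac{24576\,\vartheta}{q_0}=\varepsilon .$$

**Utility.** By Chebyshev's inequality, the noise in a release exceeds $q/8$ in absolute value with probability at most $1/32$. Say that level $l$ *fails* if this happens in at least $l+1$ of its releases. This has probability at most $2^{2l+1}32^{-l-1}\le8^{-l}$.

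Suppose that $|y_{l+1}-h_j|\le q_l/4$, which is true for $l=l^*$. Then every release with noise at most $q_l/8$ is lifted correctly. If level $l$ does not fail, the median satisfies $|y_l-h_j|\le q_l/8$, which is the hypothesis for the next level.

If $l$ is the highest failing level, then $|y_0-h_j|\le q_l/4+\sum_{i\le l}q_i/2\le2q_l$. Therefore
$$\mathbb E(y_0-h_j)^2\le\frac{q_0^2}{64}+\sum_{l\ge0}8^{-l}(2q_l)^2\le9q_0^2 .$$
Summing over the items completes the proof. ∎

## Appendix B. Proofs of Statements in Section 5

### B.1 A Hard Input Distribution

We may assume that $\mathrm{Err}<\infty$. Let $L$ be a positive integer with $n\ge kdL$. Assign every user to a server so that each server has at least $dL$ users. Call $dL$ users of each server *active*, and give item 1 to all the others.

Independently for each server $i$, draw the histogram $a_i$ of its active users. Its first $d-1$ entries are independent and uniform in $[L]$, and its last entry brings the total to $dL$. Assign the items to the active users in uniformly random order.

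Let $\Lambda$ be the support of $a_i$. For a *direction* $s=e_j-e_{j'}$ with $j\ne j'$, and an integer $g\ge0$,
$$\Pr[a_i+gs\notin\Lambda]\le2g/L.\tag{3}$$

Let $V_H$ be the view of the servers outside $H$ together with their users. Put $a_H=\sum_{i\in H}a_i$ and $N=h(D)-\hat h$. Then $N-a_H$ is a function of $V_H$.

Fix $i\in H$ and all inputs except those of its active users. Random orderings of two histograms $y,y+s\in\Lambda$ can be coupled to differ in one user. The laws of $V_H$ given $a_i=y$ and given $a_i=y+s$ therefore inherit the DP inequality, when the protocol provides DP. They inherit the $\chi^2$ property in (1) under either notion. Both properties are preserved by mixing with common weights.

We also use the inequality
$$\sum_{j<j'}(v_j-v_{j'})^2\le d\,\|v\|^2\qquad(v\in\mathbb R^d).\tag{4}$$

**Lemma 2.** *If $H\cap H'=\emptyset$, there is a random variable $T$ given which $a_H$ and $a_{H'}$ are independent. Moreover, the law of $a_H$ given $V_H$ equals its law given $T$, and likewise for $H'$.*

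*Proof.* We simulate the execution with two parties. Alice runs the servers in $H$ and their users, and Bob does the same for $H'$. Both run all remaining parties, using common inputs and coins.

When one of Alice's parties broadcasts, or writes to a party that is not hers, she sends the message to Bob. She attaches the plaintexts of those labels of her own making that the parties outside her side could open, recursively. Bob acts symmetrically. A label made by one side reaches the other side only in this way, so both can perform every required decryption.

Let $T$ consist of the common inputs and coins and the two-party transcript. Bob's inputs and coins, together with $T$, carry the same information as $V_H$. Alice's, together with $T$, carry the same information as $V_{H'}$.

Their private inputs and coins are initially independent. Each message depends only on one side's private data and the preceding transcript, so the two sides remain independent given $T$. Since $a_H$ belongs to Alice and $a_{H'}$ to Bob, the claims follow. ∎

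### B.2 Proof of Theorem 3

Let $w=2(1-\gamma)(d-1)/\tau$, and define
$$\Delta_H=a_H-\mathbb E[a_H\mid V_H]=N-\mathbb E[N\mid V_H].$$

**Step 1: $\mathbb E\|\Delta_H\|^2\ge w$.** This is an averaged form of the Chapman–Robbins bound [22]. Fix $i\in H$ and condition on all inputs except those of its active users. It suffices to show that every estimator $\hat a$ of $a_i$ from $V_H$ has mean squared error at least $w$. By clipping, we may assume that $\hat a\in[0,dL]^d$.

Fix a direction $s$, and put $X=\langle\hat a-a_i,s\rangle$. Let $b(y)$ and $R(y)$ be the first and second moments of $X$ given $a_i=y$, and let $R=\mathbb EX^2$.

Suppose that $y,y+s\in\Lambda$, and consider $f=\langle\hat a-y,s\rangle$. Its means under $y+s$ and $y$ are $2+b(y+s)$ and $b(y)$. It ranges over an interval of length $2dL$, and $|f|\le2dL$. Pass to the nearby laws in (1) and apply the Cauchy–Schwarz inequality:
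$$2+b(y+s)-b(y)\le\sqrt{\tau\big(R(y)+4\delta d^2L^2\big)}+4\delta dL\le\sqrt{\tau R(y)}+\frac\gamma4 .$$

Sum over these $y$ with weight $1/|\Lambda|$. The terms in $b$ cancel except on two boundary sets. Each set has probability at most $2/L$ by (3), so it contributes at most $\sqrt{2R/L}$ in absolute value. Hence
$$2-\frac4L-\frac\gamma4\le\sqrt{\tau R}\,\Big(1+\sqrt{\frac8{\tau L}}\Big).$$
By the choice of $L$, we obtain $\sqrt{\tau R}\ge2(1-\gamma/4)/(1+\gamma/4)$, and so $R\ge4(1-\gamma)/\tau$. Summing over $j<j'$ and using (4) proves the claim.

**Step 2: orthogonality.** Let $H$ and $H'$ be disjoint. By Lemma 2, $\Delta_H$ and $\Delta_{H'}$ are centered and independent given $T$. Thus $\mathbb E\langle\Delta_H,\Delta_{H'}\rangle=0$. Also, $\mathbb E\langle N,\Delta_H\rangle=\mathbb E\|\Delta_H\|^2$.

In the space of square-integrable random vectors, the choices
$$u_H=\Delta_H\big/\sqrt{\mathbb E\|\Delta_H\|^2},\qquad c=N/\sqrt w$$
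are therefore feasible in Definition 1. Hence $\mathrm{Err}\ge\mathbb E\|N\|^2\ge\vartheta w$. ∎

### B.3 Proof of Theorem 4

**Lemma 3.** *Fix an integer $\theta\ge2$ and $\zeta>0$, and put $\phi=1/\theta$. The following holds for all sufficiently large multiples $r$ of $4\theta$. If $f$ maps the vertices of $\Gamma_{\theta,r}$ to $[0,1]$ and has mean $\mu$, then the average of $f(x)f(y)$ over edges is at least $2\mu^2-4^\phi\mu^{2-2\phi}-\zeta$.*

*Proof.* Extend $f$ by zero to $\{0,1\}^r$, and let $W_l$ be its Fourier weight at level $l$. Then $W_0=\mu^2/4$, $W_{r-l}=W_l$, and $\sum_lW_l\le1/2$.

The edge average equals $2\sum_l\lambda_lW_l$, where $\lambda_l=\mathbb E(-1)^{X_l}$. Here $X_l$ is the size of the intersection of a fixed $l$-set with a uniformly random $r'$-set. Since $r'$ is even, $\lambda_{r-l}=\lambda_l$. For fixed $l$, we have $\lambda_l\to(-\phi)^l$ as $r\to\infty$.

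A hypergeometric variable has the law of a sum of independent Bernoulli variables [23]. Since $|1-2p|\le e^{-2p(1-p)}$ on $[0,1]$,
$$|\lambda_l|\le e^{-2\operatorname{Var}X_l}\le e^{-\frac3{16}\min\{l,\,r-l\}} .$$
Choose a cutoff $l_0$ beyond which this bound is at most $\zeta$, and then take $r$ large. The edge average is then at least
$$4\sum_{l\le l_0}(-\phi)^lW_l-\zeta\ \ge\ 8W_0-4\sum_l\phi^lW_l-\zeta .$$
The hypercontractive inequality [24] states that $\sum_l\phi^lW_l\le\|f\|_{1+\phi}^2$. This is at most $(\mu/2)^{2/(1+\phi)}\le(\mu/2)^{2-2\phi}$, which proves the lemma. ∎

To prove Theorem 4, take $r$ from Lemma 3 with $\zeta=e^{-\theta/20}/(32\theta)$. Use the distribution of Appendix B.1 with $L=\lceil\theta/\varepsilon\rceil$. Set
$$\ell=\min\Big\{\frac\theta{40},\ \log\frac{\varepsilon}{16\delta}\Big\},\qquad p=\frac{e^{-\ell}}4,\qquad g=\lfloor\ell/\varepsilon\rfloor .$$
The assumptions give $\ell\ge1$, $\ell\ge\min\{\theta,\log(1/\delta)\}/40$, and $g\ge\ell/(2\varepsilon)$.

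Fix a direction $s$, and put $Z_H=\langle a_H,s\rangle$ and $Y=\langle N,s\rangle$. Let $S_H\in[0,1]$ be the indicator that $Z_H$ lies in the top $p$ fraction of its law given $V_H$. We give the boundary atom a fractional value, so that $\mathbb E[S_H\mid V_H]=p$. Let $\mu$ be the average of $S_H$ over $H\in\mathcal H_{\theta,r}$.

**Step 1: $\mu/p$ has small variance.** The variable $S_H$ depends only on $Z_H$ and its conditional law. By Lemma 2, $\mathbb E[S_HS_{H'}]=p^2$ for disjoint $H,H'$.

Let $M=\mathbb E\mu^2\ge p^2$. Apply Lemma 3 to $x\mapsto S_{H_x}$, take expectations, and use Jensen's inequality:
$$p^2+\zeta\ \ge\ 2M-4^\phi M^{1-\phi}\ \ge\ M\big(2-(2/p)^{2\phi}\big).$$
We have $2\phi\log(2/p)\le8\ell/\theta\le1/5$, and $1/(2-e^x)\le1+2x$ on $[0,1/5]$. Also, $\zeta/p^2\le1/(2\theta)$. Therefore
$$\operatorname{Var}(\mu/p)=M/p^2-1\le17\ell/\theta.\tag{5}$$

**Step 2: $\mu/p$ is correlated with the error.** Consider the law of $Z_H$ given $V_H$. Write $\mathrm{med}$, $\mathrm{avg}$, and $\mathrm{top}$ for its median, its mean, and the mean of its top $p$ fraction. Since $Y-Z_H$ is a function of $V_H$,
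$$\operatorname{Cov}(Y,S_H/p)=\mathbb E[\mathrm{top}-\mathrm{avg}].$$

Let $B$ be the set of views for which $\Pr[Z_H\ge\mathrm{med}+2g\mid V_H]<p$. For $i\in H$, replacing $a_i$ by $a_i+gs$ changes $g$ users and raises $Z_H$ by $2g$. Group privacy and (3) give
$$\begin{aligned}
\tfrac12\Pr[V_H\in B]&\le\Pr[V_H\in B,\ Z_H\ge\mathrm{med}]\\
&\le e^{g\varepsilon}\Pr[V_H\in B,\ Z_H\ge\mathrm{med}+2g]+\frac{\delta e^{g\varepsilon}}\varepsilon+\frac{2g}L\\
&\le\tfrac14\Pr[V_H\in B]+\tfrac1{16}+\tfrac1{20}.
\end{aligned}$$
Thus $\Pr[V_H\in B]\le1/2$.

The lower half of the conditional law has mean at most $\mathrm{med}$, and its upper half has mean at most $\mathrm{top}$. Hence $\mathrm{top}-\mathrm{avg}\ge(\mathrm{top}-\mathrm{med})/2$. This is nonnegative for every view and at least $g$ outside $B$. Averaging over $H$ gives
$$\operatorname{Cov}(Y,\mu/p)\ge g/2\ge\ell/(4\varepsilon).\tag{6}$$

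By (5), (6), and the Cauchy–Schwarz inequality, $\mathbb EY^2\ge\theta\ell/(272\varepsilon^2)$. This holds for every direction, so (4) yields
$$\mathrm{Err}\ge\frac{(d-1)\,\theta\ell}{544\,\varepsilon^2}.$$
The theorem follows from the lower bound on $\ell$ and $d-1\ge d/2$. ∎
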